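# Minimal Prescribed Time and Robust Stabilizability by Output Feedback for Heterogeneous Agents with Matched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed time formation controllers allow any deadline when each agent measures its state. This paper determines what is possible when only a noise-free output is measured. The agents are controllable and left invertible, with matched, norm-bounded, time-varying uncertainties in the state and input matrices. The answer depends on *hidden trajectories*, the motions of the zero dynamics that the uncertainty can sustain without input. Let $T^*$ be their longest duration.

First, a disturbance-free agent, minimum phase or not, is robustly exponentially stabilizable if and only if every trajectory that stays hidden forever tends to zero. Second, its state can be made arbitrarily small at time $T$ from a known ball if and only if $T>T^*$. Without a known ball the threshold is $2T^*$, for all but countably many uncertainty levels. Third, on a rooted graph and under regulator and matching conditions, exact formation tracking with disturbances and an unknown leader input is possible for every deadline above the followers' largest $T^*$. No finite-gain controller meets a shorter deadline.

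**Keywords:** prescribed time control, output feedback, formation tracking, matched uncertainty, zero dynamics.

## 1. Introduction

Prescribed time control makes the settling time a design parameter [2]. An, Wang, Fan, Liu and Wang [1] applied it to output formation tracking of heterogeneous agents. They allow an unknown leader input and matched uncertainties in both system matrices. Their followers have input matrices of full row rank and measure their whole state. The state is needed in particular to dominate the uncertainty, whose size is proportional to it.

With output measurements, prescribed time designs exist for known linear models [3,4]. The cooperative output feedback design of [5] requires input and measurement matrices of rank equal to the state dimension. The closest result under matched state-dependent perturbations is [6], which obtains semi-global finite-time stabilization of systems without invariant zeros. When zeros are present, classical robust designs assume that they are stable [7] or impose a small-gain condition [8]. Isidori [9] gave a sufficient condition for non-minimum phase systems, using the input that keeps the output at zero as a measurement of the zero dynamics.

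These works leave open how much uncertainty output feedback can tolerate, and whether the deadline is still free. We answer both questions for controllable, left-invertible agents with noise-free outputs. The contributions are as follows.

(1) We give a necessary and sufficient condition for robust stabilization of a disturbance-free agent by any causal controller, and the best decay rate (Theorem 2). When the zeros in the closed right half-plane are real, the condition is detectability for every *constant* uncertainty. The resulting margin can exceed the small-gain margin by any factor.

(2) We show that uncertainty in the state matrix can create a positive minimal time (Theorem 1). For arbitrary accuracy it is $T^*$ from a known ball and, outside countably many uncertainty levels, $2T^*$ globally. Exact finite-time stabilization has its own threshold on the uncertainty, which is zero if there are more zeros than inputs.

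(3) Under Assumptions 1–3, we find the minimal deadline for exact output formation tracking by finite-gain controllers (Theorem 3).

The controllers probe actively. They place the agent where each candidate value of the unmeasured state would be at rest, release it, and keep the candidate that produced the least motion. Alternating observation and control goes back to [10,11], and search over candidates to [12]. We also use norm estimation [13], zooming [14] and integral sliding modes [17].

Section 2 states the problem, Section 3 contains the results, Section 4 solves an example, and Section 5 concludes.

**Notations.** $|\cdot|$ and $\|\cdot\|$ are the Euclidean and induced norms, and $\|\cdot\|_\infty$ is the essential supremum on the interval considered. $B^+$ is the pseudoinverse. $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\ne0$, and $\operatorname{Sgn}(0)$ is the closed unit ball.

## 2. Preliminaries and Problem Formulation

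### 2.1. Graph Theory

Agent $0$ is the leader and agents $1,\dots,n_f$ are followers. Follower $i$ hears agent $j$ with constant weight $a_{ij}\ge0$, where $a_{ii}=0$. Define $H\in\mathbb R^{n_f\times n_f}$ by $H_{ii}=\sum_{j\ge0}a_{ij}$ and $H_{ij}=-a_{ij}$ for $i\neq j$.

**Assumption 1.** Every follower is reachable from the leader by a directed path.

Then $H$ is a nonsingular M-matrix, so $g^TH=\mathbf 1^T$ for a vector $g$ with positive entries.

### 2.2. Problem Formulation

We omit the follower index when only one follower is discussed. Each follower obeys

$$\dot x=Ax+Bv,\qquad v=N(t)x+(I+M(t))(u+d),\qquad y=Cx. \tag{1}$$

The unknown measurable signals satisfy $\|N(t)\|\le\bar N$, $\|M(t)\|\le\bar M<1$ and $|d(t)|\le\bar d$. The bounds are known and $\bar N>0$. This is the model of [1], except that $M$ need not be diagonal and **only $y$ is measured**. All our lower bounds use $M=0$ and $d=0$.

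**Assumption 2.** $(A,B)$ is controllable, and $(A,B,C)$ is left invertible: $C(sI-A)^{-1}B$ has full column rank for some $s$.

Let $\mathcal V$ be the subspace of states from which some input $v$ keeps $y\equiv0$. The leader and the formation vectors satisfy

$$\dot x_0=A_0x_0+B_0u_0,\quad y_0=C_0x_0,\qquad \dot{\tilde h}_i=A_{hi}\tilde h_i,\quad h_i=C_{hi}\tilde h_i .$$

The input $u_0$ is unknown, with $|u_0|\le\bar u$, and we may take $B_0$ of full column rank. Follower $i$ knows $\tilde h_i$, and it receives $x_0$ if $a_{i0}>0$.

**Assumption 3.** For each follower there are matrices $X,U,X_h,U_h,D,V$, with $\operatorname{im}V\subset\mathcal V$, such that

$$XA_0=AX+BU,\quad CX=C_0,\quad X_hA_h=AX_h+BU_h,\quad CX_h=C_h,\quad XB_0=BD+V .$$

In [1] the last equation holds with $V=0$ because $B$ has full row rank. Assumptions 1 and 3 are needed only for formation tracking.

A *controller* is any causal rule, possibly set-valued, that specifies which locally integrable inputs are permitted for each measured record. An *execution* is a solution of (1) with an admissible uncertainty and a permitted input. We require that executions start from every state, and that each can be continued under every admissible uncertainty. Guarantees refer to all executions. Nonlinear, time-varying, adaptive and sliding mode controllers are all included.

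A controller has *finite gain* if, for each record on a bounded interval, the permitted inputs form a bounded set in $L^1$. This holds for every single-valued controller, and for sliding mode controllers with finite switching amplitude.

The formation objective with deadline $T$ is $y_i(t)=y_0(t)+h_i(t)$ for all $t\ge T$, all followers and all initial states.

### 2.3. Related Lemmas

**Lemma 1** ([15,16]). *For a left-invertible system $\dot x=Ax+Bv$, $y=Cx$, there are linear coordinates $(\eta,\xi)$ and a matrix $F$ such that*

$$\dot\eta=Z\eta+Gy,\qquad \dot\xi=J\xi+Ly+\bar B(v-Fx). \tag{2}$$

*Here $\dot\xi=J\xi$ is a collection of integrator chains. The heads of the chains and $y$ are linear functions of each other. The matrix $\bar B$ has full column rank, and its nonzero rows are at the ends of the chains.*

Thus $\mathcal V=\{\xi=0\}$, and $y\equiv0$ on an interval if and only if $\xi\equiv0$ and $v=Fx$ there. The eigenvalues of $Z$ are the invariant zeros. Let $\Pi$ be the projection $(\eta,\xi)\mapsto(\eta,0)$, and let $E(t)$ be the restriction of $e^{(A+BF)t}$ to $\mathcal V$. A *zero trajectory* is a function $z(t)=E(t)z(0)$, $t\in\mathbb R$. Norms always refer to the original coordinates.

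**Definition 1.** A zero trajectory is *$\nu$-hidden* on an interval if $|Fz(t)|\le\nu|z(t)|$ there. It is *hidden* if it is $\bar N$-hidden. Let $T^*(\nu)\in[0,\infty]$ be the supremum of those $\tau$ for which a nonzero zero trajectory is $\nu$-hidden on $[0,\tau]$, with $\sup\emptyset=0$. Put

$$T^*=T^*(\bar N),\qquad T^*_-=\sup_{\nu<\bar N}T^*(\nu),\qquad N_0=\min_{a\in\mathcal V,\,|a|=1}|Fa|,$$

$$\kappa(\tau)=\max\{|z(\tau)|:\ |z(0)|\le1,\ z\text{ hidden on }[0,\tau]\}.$$

We set $N_0=\infty$ if $\mathcal V=\{0\}$.

By compactness, a nonzero trajectory hidden on $[0,\tau]$, with $0<\tau<\infty$, exists exactly when $\tau\le T^*$. So $\kappa(\tau)=0$ for $\tau>T^*$. By monotonicity, $T^*_-=T^*$ for all but countably many $\bar N$. Also, $T^*=0$ if $\bar N<N_0$, and $T^*_->0$ if $\bar N>N_0$.

Where a nonzero $z$ is hidden, the uncertainty $N_z=Fzz^T/|z|^2$ is admissible and satisfies $N_zz=Fz$.

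**Lemma 2.** *Let $(x,u)$ be an execution with uncertainty $N$ and with $M=0$, $d=0$. Let $z$ be a zero trajectory such that $|Nx+Fz|\le\nu|x+z|$ almost everywhere, where $\nu\le\bar N$. Then $(x+z,u)$ is an execution with the same output, for an uncertainty of norm at most $\nu$. On an interval where $N=N_z$, every multiple of $z$ can be added without changing $N$.*

*Proof.* Use the uncertainty $(Nx+Fz)(x+z)^T/|x+z|^2$, taken as zero where $x+z=0$. The controller sees the same record. The last statement follows from $N_zz=Fz$. ∎

**Lemma 3.** *For all $\tau,\varepsilon>0$ there is $K$ such that every solution of (1) on $[0,\tau]$ satisfies*

$$|x(\tau)|\le(\kappa(\tau)+\varepsilon)|x(0)|+K(\|y\|_\infty+\|u\|_\infty+\|d\|_\infty). \tag{3}$$

*If $\tau>T^*$, the first term on the right can be omitted for a suitable $K$.*

*Proof.* Suppose (3) fails for every $K$. After scaling, there are solutions with $|x_j(\tau)|=1$ and $(\kappa(\tau)+\varepsilon)|x_j(0)|\le1$ whose $y_j,u_j,d_j$ tend to zero uniformly. Along a subsequence, $x_j\to x$ uniformly and $v_j\to v$ weakly. The limit satisfies $Cx\equiv0$ and $|v|\le\bar N|x|$.

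By Lemma 1, $x$ is a hidden zero trajectory. Hence $1=|x(\tau)|\le\kappa(\tau)|x(0)|<1$, a contradiction.

Gronwall's inequality in reverse time gives $|x(0)|\le K_0(|x(\tau)|+\|u\|_\infty+\|d\|_\infty)$. For $\tau>T^*$, insert this in (3) with $\varepsilon=1/(2K_0)$. ∎

## 3. Main Result

We first construct the observers and the probing controller. We then determine the minimal times and the best rate, and finally return to formations.

### 3.1. The Design of the Observers

For the leader we use a variant of the observer in [1]. Fix $\tau>0$ and $\beta>\|B_0\|\bar u$. Let $\omega(t)=(\tau-t)^{-2}$ for $t<\tau$, and $\omega(t)=0$ afterwards. With $\zeta_0=x_0$, follower $i$ runs

$$\dot\zeta_i=A_0\zeta_i-\omega\chi_i-\beta s_i,\qquad s_i\in\operatorname{Sgn}(\chi_i),\qquad \chi_i=\sum_{j\ge0}a_{ij}(\zeta_i-\zeta_j). \tag{4}$$

**Lemma 4.** *Under Assumption 1, $\zeta_i(t)=x_0(t)$ for all $t\ge\tau$.*

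*Proof.* The leader satisfies the differential equation in (4) with $\chi_0=0$ and $s_0=-B_0u_0/\beta$. Since all $|s_j|\le1$, almost everywhere

$$\tfrac{d}{dt}|\chi_i|\le\|A_0\||\chi_i|-\omega\sum_{j\ge0}a_{ij}(|\chi_i|-|\chi_j|).$$

This includes the set where $\chi_i=0$, on which the left side vanishes almost everywhere. So $W=\sum_i g_i|\chi_i|$ satisfies $\dot W\le(\|A_0\|-\omega/\max_i g_i)W$. Therefore $W$ and $\omega W$ tend to zero at $\tau$, and $W$ remains zero. The nonsingularity of $H$ gives the claim. ∎

A follower can also reconstruct part of its own state. By (2), successive differentiation of $y$ gives $\xi$, with no knowledge of $v$. From any starting time $t_0$, let

$$\dot{\hat\eta}=Z\hat\eta+Gy,\qquad\hat\eta(t_0)=0,\qquad\hat x=(\hat\eta,\xi).$$

Then $\hat x$ is known, and

$$x=\hat x+z,\qquad z(t)=E(t-t_0)\Pi x(t_0),\qquad \dot{\hat x}=A\hat x+B(v-Fz). \tag{5}$$

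Neither the input nor the uncertainty affects $z$. The agent can therefore move violently without losing information about $z$.

**Lemma 5.** *Let $\dot x_r=Ax_r+Bu_r$, with $x_r=\hat x$ at the initial time. Apply $u\in-k(t)\operatorname{Sgn}(B^T(\hat x-x_r))$, where $k$ is locally bounded and*

$$(1-\bar M)k\ge\bar N|x_r|+(\bar N+\|F\|)|z|+|u_r|+(1+\bar M)\bar d. \tag{6}$$

*Then $\hat x\equiv x_r$.*

*Proof.* The closed loop is a differential inclusion with compact convex values, upper semicontinuous in the state and of linear growth. Solutions therefore exist and can be continued. For $e=\hat x-x_r$, equations (1), (5) and (6) give $e^T\dot e\le(\|A\|+\|B\|\bar N)|e|^2$. Hence $e\equiv0$. ∎

Given a bound on $z$, we can thus *steer* $\hat x$ exactly to any target in any time $\sigma>0$. We take the minimum-energy nominal trajectory as $x_r$. For $\sigma$ in a bounded range, $x_r$ and $u_r$ are at most a constant times $\sigma^{-p}$ times the size of the endpoints, for some $p$. This holds because the determinant of the controllability Gramian is analytic in $\sigma$ and positive for $\sigma>0$.

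### 3.2. The Design of the Probing Controller

In this and the next subsection, $d=0$. The controller below takes a guess $\rho\ge0$ for the size of the initial state. Put $k(t)=0$ while $u=0$ is applied, so that $|u|\le k$ always. The quantity $Y=\|y\|_\infty+\|k\|_\infty$ is known to the controller.

**Lemma 6.** *Let $\tau>0$ and $\theta>2\|\Pi\|\kappa(\tau)$. There are $K\ge1$ and, for each $\rho\ge0$, a controller on $[0,\tau]$ such that:*

*(i) $\|x\|_\infty+Y\le K(\rho+|x(0)|)$ for every initial state;*

*(ii) $|x(\tau)|\le\theta\rho$ whenever $|x(0)|\le\rho$.*

*If $\bar N<N_0$ and $\theta=1/2$, then for $\tau$ in a bounded range one can also ensure $\|x\|_\infty+Y\le K'\tau^{-p}\rho$ whenever $|x(0)|\le\rho$, with $K'$ independent of $\tau$.*

*Proof.* For $\rho=0$, use $u=0$. For $\rho>0$, linearity of (1) reduces the problem to $\rho=1$. Start (5) at time $0$. Put $b=\|\Pi\|$, and compute all steering gains under the hypothesis $|z(0)|\le b$.

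*Step 1: test times.* For $a\in\mathcal V$, define

$$\phi(t,a)=|FE(t)a|-\bar N|E(t)a| .$$

The compact set $\{a\in\mathcal V:|a|\le2b,\ |E(\tau)a|\ge\theta\}$ contains no initial state of a trajectory hidden on $[0,\tau]$. So each of its points has $\phi(t,a)>0$ for some $t\in(0,\tau)$. A finite subcover gives times $0<t_1<\dots<t_r<\tau$ and $\gamma>0$ such that

$$|a|\le2b\ \text{ and }\ \max_l\phi(t_l,a)\le\gamma\quad\Longrightarrow\quad|E(\tau)a|\le\theta. \tag{7}$$

*Step 2: tests.* Let $\mathcal G$ be a finite subset of the ball of radius $b$ in $\mathcal V$, with every point of that ball within distance $\ell$ of $\mathcal G$. Starting at each $t_l$, allot one slot of length $2\sigma$ to each $c\in\mathcal G$, consecutively. The numbers $\ell$ and $\sigma$ are fixed in Step 3. Between these groups of slots, use $u=0$.

In the first half of a slot, steer $\hat x$ so that $\hat x(t)=-E(t)c$ at the midpoint $t$. In the second half, apply $u=0$. With $e(s)=\hat x(s)+E(s)c$, record the score

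$$S_{l,c}=|B^+e(t+\sigma)|/\sigma .$$

Suppose $|x(0)|\le1$, so that the steering is exact. Put $a=z(0)-c$. During the second half, $x(s)=e(s)+E(s)a$, and (5) gives

$$\dot e=(A+BN)e+B(N-F)E(s)a,\qquad e(t)=0 .$$

Let $N_{\rm av}$ be the mean of $N$ over this half, so $\|N_{\rm av}\|\le\bar N$. Since $|s-t_l|\le2\sigma|\mathcal G|$ there, integration yields

$$B^+e(t+\sigma)/\sigma=(N_{\rm av}-F)E(t_l)a+O(\sigma|\mathcal G||a|).$$

Hence, with $K_1$ depending only on the plant and an upper bound for $\tau$,

$$\phi(t_l,a)-K_1\sigma|\mathcal G||a|\ \le\ S_{l,c}\ \le\ K_1|a|. \tag{8}$$

*Step 3: decision.* Take $\ell=\gamma/(2K_1)$. Then take $\sigma$ so small that the slots are disjoint, end before $\tau$, and satisfy $2bK_1\sigma|\mathcal G|\le\gamma/2$. After the last slot, select $\hat c\in\mathcal G$ minimizing $\max_lS_{l,c}$. Steer to $\hat x(\tau)=-E(\tau)\hat c$.

By (8), the candidate nearest to $z(0)$ has all scores at most $\gamma/2$. So does $\hat c$. The other inequality in (8) then shows that $\hat a=z(0)-\hat c$ satisfies the hypothesis of (7). As $x(\tau)=E(\tau)\hat a$, this proves (ii).

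For an arbitrary initial state, each steering gain is at most a constant times $1+|\hat x|$, evaluated at the start of that maneuver. Also $|\hat x|\le|x|+|z|$. There are finitely many maneuvers, so Gronwall's inequality proves (i).

Finally let $\bar N<N_0$. Then $\phi(t,a)\ge(N_0-\bar N)|E(t)a|$. We can use the single time $t_1=\tau/3$, choose $\gamma$ and $\mathcal G$ independently of $\tau$, and take $\sigma$ to be a small fixed multiple of $\tau$. If $|x(0)|\le1$, every maneuver has bounded endpoints and a duration proportional to $\tau$. The steering estimate gives the last claim. ∎

### 3.3. The Minimal Time and the Best Decay Rate

**Theorem 1.** *Suppose Assumption 2 holds and $d=0$. Let $T,R>0$.*

*(a) Known ball. If $T>T^*$, then for every $\varepsilon>0$ some controller ensures $|x(T)|\le\varepsilon R$ whenever $|x(0)|\le R$. If $T\le T^*$, there is $c>0$ such that every controller has an execution with $|x(0)|\le R$ and $|x(T)|\ge cR$.*

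*(b) Arbitrary initial state. If $T>2T^*$, then for every $\varepsilon>0$ some controller ensures $|x(T)|\le\varepsilon|x(0)|$. If $T<2T^*_-$, there is $c>0$ such that every controller has an execution with $|x(T)|\ge c|x(0)|>0$.*

*(c) Exact convergence. If $\bar N<N_0$, some controller ensures $x(t)=0$ for $t\ge T$ from every initial state, with an input that is bounded on each execution. If $\bar N>N_0$, every controller has an execution with $|x(0)|\le R$ and $x(T)\ne0$, however large $T$ is.*

*Proof.* (a) For $T>T^*$, apply Lemma 6 with $\tau=T$, $\theta=\varepsilon$ and $\rho=R$.

For $T\le T^*$, take $z$ hidden on $[0,T]$ with $|z(0)|=R$. Let $x$ be an execution from zero under $N_z$. By Lemma 2, $x+z$ is also an execution. One of the two has norm at least $|z(T)|/2$ at time $T$.

(b) Let $T>2T^*$, and apply $u=0$ on $[0,T/2]$. Lemma 3 gives a known number $\rho=K\|y\|_\infty\ge|x(T/2)|$. Gronwall's inequality gives $\rho\le K''|x(0)|$. On $[T/2,T]$, apply Lemma 6 with $\theta=\varepsilon/K''$.

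Now let $T<2T^*_-$. There are $\nu<\bar N$ and a nonzero $z_1$ that is $\nu$-hidden on $[0,T/2]$. The shifted trajectory $z_2(t)=z_1(t-T/2)$ is hidden on $[T/2,T]$. Fix $\mu>0$ so small that $z_1+\mu z_2$ is nonzero and $\nu'$-hidden on $[0,T/2]$, for some $\nu'<\bar N$.

Let $x^\circ$ be an execution from zero on $[0,T/2]$ with $N=0$. It is bounded. For large $\lambda$, Lemma 2 therefore shows that

$$x^\circ+\lambda z_1\qquad\text{and}\qquad x^\circ+\lambda(z_1+\mu z_2)$$

are executions with the same input and output. Continue the first to time $T$ under $N_{z_2}$, and call it $x$. By Lemma 2, $x+\lambda\mu z_2$ continues the second. The final states differ by $\lambda\mu z_2(T)$. Both initial states are $\lambda$ times fixed nonzero vectors, which proves the claim.

(c) Let $\bar N<N_0$, so $T^*=0$. Apply $u=0$ on $[0,T/2]$ and obtain $\rho\ge|x(T/2)|$ from Lemma 3. Then use Lemma 6 repeatedly, with $\theta=1/2$, lengths $\tau_j=3T/(\pi^2j^2)$ and guesses $2^{1-j}\rho$, for $j\ge1$. The lengths sum to $T/2$. In round $j$, the state and input are $O(j^{2p}2^{-j}\rho)$, so both tend to zero as $t\to T$. Use $u=0$ afterwards.

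Let $\bar N>N_0$. Choose $\nu<\bar N$ and $\sigma>0$ such that a nonzero trajectory is $\nu$-hidden on $[0,\sigma]$. We show by induction on $j$ that there is an execution on $[0,j\sigma]$ with

$$|x(0)|<R,\qquad \|N\|_\infty<\bar N,\qquad x(t)\ne0\ \text{ for all }t. \tag{9}$$

For $j=0$, take any small nonzero state.

Given (9), shift the chosen trajectory to obtain $z$ that is $\nu$-hidden on $[j\sigma,(j+1)\sigma]$. Continue the execution there under $N_z$. On $[0,j\sigma]$, the norm $|x|$ is bounded away from zero and the bound on $N$ is strict. So for all small $|\lambda|$, Lemma 2 makes $x+\lambda z$ an execution on $[0,(j+1)\sigma]$. It satisfies (9), except that it might vanish in the new interval.

Write $x=(\eta,\xi)$ and $z(t)=(e^{Zt}w,0)$, and define

$$\psi(t)=-w^Te^{-Zt}\eta(t)/|w|^2 .$$

By (2), $\psi$ is continuously differentiable, with $\dot\psi=-w^Te^{-Zt}Gy/|w|^2$. If $x(t)+\lambda z(t)=0$, then $\psi(t)=\lambda$ and $y(t)=0$. Thus $\lambda$ is a critical value of $\psi$. By Sard's theorem these values form a null set, so some small $\lambda$ avoids them. This completes the induction. Take $j\sigma\ge T$. ∎

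**Remark 1.** If there are more zeros than inputs, $F$ has a kernel in $\mathcal V$ and $N_0=0$. Every $\bar N>0$ then rules out exact finite-time stabilization. The next theorem shows that arbitrarily fast exponential stabilization survives whenever $T^*<\infty$.

**Theorem 2.** *Suppose Assumption 2 holds and $d=0$. For $\alpha\ge0$, the following are equivalent.*

*(i) Every zero trajectory hidden on $[0,\infty)$ satisfies $e^{\alpha t}z(t)\to0$.*

*(ii) There are a controller, a constant $\bar K$ and a rate $\alpha'>\alpha$ such that every execution satisfies*

$$|x(t)|+|u(t)|\le\bar Ke^{-\alpha't}|x(0)| .$$

*(iii) Some controller ensures $e^{\alpha t}x(t)\to0$ for all executions starting in some ball around the origin.*

*Proof.* Clearly (ii) implies (iii). Assume (iii), and let $z\ne0$ be hidden on $[0,\infty)$. Take an execution $x$ from zero under $N_z$. For small $\lambda\neq0$, the execution $x+\lambda z$ also starts in the ball. Subtraction gives (i).

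Assume (i). There is $\tau_0$ such that every nonzero $z$ hidden on $[0,\tau_0]$ satisfies $e^{\alpha t}|z(t)|<|z(0)|/2$ at some $t\le\tau_0$. Otherwise a limit of normalized counterexamples would violate (i). Repeating this halving along a hidden trajectory shows that $e^{\alpha\tau}\kappa(\tau)=O(2^{-\tau/\tau_0})$. We can therefore fix $\tau$ such that

$$\theta:=\tfrac12e^{-\alpha\tau}>2\max\{1,\|\Pi\|\}\,\kappa(\tau).$$

On $[j\tau,(j+1)\tau]$, use Lemma 6 with guess $\theta^jr_j$, and let $K$ be its constant. Denote the observed value of $Y$ by $\theta^jY_j$, and put $s_j=\theta^{-j}|x(j\tau)|$. Since $\kappa(\tau)<\theta/2$, Lemma 3 gives $s_{j+1}\le s_j/2+K_2Y_j$ for a constant $K_2$. With $K_3=\max\{1,2K_2\}$, it follows that

$$s_{j+1}\le s_0+K_3\max_{l\le j}Y_l. \tag{10}$$

Choose the guesses by

$$r_0=0,\qquad r_{j+1}=\begin{cases}r_j,&Y_j\le2Kr_j,\\[2pt] 2K_3Y_j,&Y_j>2Kr_j.\end{cases}$$

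Then $r_j$ is nondecreasing and $Y_j\le2Kr_{j+1}$. We use three facts.

First, if $s_j\le r_j$, Lemma 6 gives $Y_j\le2Kr_j$ and $s_{j+1}\le r_j=r_{j+1}$. So a correct guess stays correct and is never raised.

Second, if the guess is raised at step $j$, then $Y_j$ exceeds every earlier $Y_l$. By (10), $s_{j+1}\le s_0+r_{j+1}/2$. A raise to a value of at least $2s_0$ therefore produces a correct guess.

Third, as long as $r_j\le2s_0$, inequality (10) gives $s_j\le(1+4KK_3)s_0$. Lemma 6(i) then bounds $Y_j$, and hence $r_{j+1}$, by a constant times $s_0$.

Together these facts bound all $r_j$ and $s_j$ by a constant times $s_0$. Lemma 6(i) now yields (ii), with $\alpha'=\alpha+(\ln2)/\tau$. ∎

**Corollary 1.** *In the setting of Theorem 2, suppose all invariant zeros in the closed right half-plane are real. One controller exponentially stabilizes (1) for all admissible time-varying $N$ and $M$ if and only if $(C,A+BN)$ is detectable for every constant $N$ with $\|N\|\le\bar N$.*

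*Proof.* An undetectable mode for a constant $N$ gives a hidden trajectory that does not decay.

Conversely, suppose $z$ is hidden forever and does not decay. Then $z(t)=t^je^{\lambda t}(a+o(1))$, where $\lambda\ge0$ and $a\in\mathcal V$ is a real eigenvector of $A+BF$. Passing to the limit gives $|Fa|\le\bar N|a|$. The constant matrix $N=Faa^T/|a|^2$ makes this mode undetectable. Now apply Theorem 2 with $\alpha=0$. ∎

### 3.4. The Design of the Prescribed Time Formation Controller

Disturbances and the leader's input are now present. Let $T^*_i$ be the time $T^*$ of follower $i$. Given $T>\max_iT^*_i$, choose $\tau\in(\max_iT^*_i,T)$.

On $[0,\tau]$, each follower runs (4) and applies $u=0$. At time $\tau$ it knows $x_0$, by Lemma 4. By Lemma 3 it also knows the bound $\rho=K(\|y\|_\infty+\bar d)\ge|x(\tau)|$. It starts (5) at $\tau$ and forms

$$x_r=Xx_0+X_h\tilde h+p_r-q,\qquad \dot q=(A+BF)q+Vu_0,\qquad q(\tau)=0. \tag{11}$$

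Here $\dot p_r=Ap_r+Bu_p$ is a nominal trajectory chosen so that $x_r(\tau)=\hat x(\tau)$, with $p_r=0$ and $u_p=0$ for $t\ge T$. The signal $q$ is a causal function of $x_0$, because $u_0=B_0^+(\dot x_0-A_0x_0)$.

For $t\ge\tau$ the follower applies the law of Lemma 5. It computes the gain from (6), using the bounds

$$|z(t)|\le\|E(t-\tau)\|\|\Pi\|\rho,\qquad |u_r|\le|Ux_0+U_h\tilde h+u_p-Fq|+\|D\|\bar u .$$

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(a) If $T>\max_iT^*_i$, the distributed controller above has finite gain and achieves the formation objective with deadline $T$. If the followers are minimum phase and $x_0,\tilde h_i$ are bounded, all follower states and inputs are bounded.*

*(b) If $T<\max_iT^*_i$, no finite-gain controller achieves that objective. This holds even for a centralized controller that measures every $y_i$ and $\tilde h_i$, together with $x_0$ and $u_0$.*

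*Proof.* (a) Assumption 3 and (11) give $\dot x_r=Ax_r+Bu_r$, where

$$u_r=Ux_0+U_h\tilde h+u_p-Fq+Du_0 .$$

Lemma 5 therefore gives $\hat x=x_r$ for $t\ge\tau$. Both $z$ and $q$ lie in $\mathcal V\subset\ker C$. Hence $y=Cx_r=y_0+h$ for $t\ge T$.

The gain $k$ is locally bounded and is determined by the record. Under the additional hypotheses, $E(t)$ decays exponentially. Then $z$, $q$, $x_r$ and $k$ are bounded.

(b) Suppose such a controller exists. Choose a follower with $T^*>T$, a time $t_1\in(T,T^*)$, and a nonzero $z$ hidden on $[0,t_1]$. Since $\bar N>0$, some admissible constant $N'$ satisfies $(N'-F)z(t_1)\ne0$. Give this follower the uncertainty $N_z$ on $[0,t_1]$ and $N'$ afterwards, with $M=0$ and $d=0$. Fix all other data, and take an execution $(x^\circ,u^\circ)$.

For every $\lambda$, Lemma 2 shows that $x^\circ+\lambda z$ gives an execution on $[0,t_1]$ with the same record. Continue it to $t_1+1$, and call it $(x^\lambda,u^\lambda)$. Since $t_1>T$, all outputs equal $y_0+h_i$ on the added interval. The whole record on $[0,t_1+1]$ is thus independent of $\lambda$.

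Lemma 1, applied to the difference, gives $x^\lambda-x^\circ=\lambda z$ and

$$u^\lambda-u^\circ=\lambda(F-N')z\qquad\text{on }[t_1,t_1+1].$$

These inputs are permitted for a single record and are unbounded in $L^1$ as $\lambda\to\infty$. This contradicts finite gain. ∎

**Remark 2.** The constructions establish what is achievable, and they are not economical. Lemma 6 may need many tests and large inputs. Exact differentiation of $y$ is used to obtain $\xi$. Levant's differentiator [18] is the natural implementation, but measurement noise is not analysed here.

## 4. Example

Consider followers of the form

$$\dot x_1=\lambda x_1+x_2,\qquad\dot x_2=\lambda x_2+x_3,\qquad\dot x_3=-x_1+v,\qquad y=x_3 .$$

There is a double zero at $\lambda$. The zero trajectories are $z=e^{\lambda t}(a+bt,\,b,\,0)$, and $Fz=e^{\lambda t}(a+bt)$. For $\bar N<1$, such a trajectory is hidden exactly when $|a+bt|\le|b|\bar N/\sqrt{1-\bar N^2}$. Thus

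$$N_0=0,\qquad T^*=T^*_-=\frac{2\bar N}{\sqrt{1-\bar N^2}} .$$

For $\bar N\ge1$, every zero trajectory is hidden forever.

Take $\lambda<0$, a single-integrator leader and sinusoidal formation vectors. Assumption 3 then holds. If the largest uncertainty bound among the followers is $0.6$, the minimal formation deadline is $1.5$, whatever the rooted graph and the bounds $\bar M<1$, $\bar d$, $\bar u$.

For the same follower without disturbances, arbitrary state accuracy requires $T>1.5$ from a known ball. Globally the threshold is $3$. No deadline allows exact state convergence.

Now take $\lambda>0$. By Theorem 2, the follower is robustly stabilizable exactly when $\bar N<1$, and then at every exponential rate.

For comparison, write $v=u+w$ and close the loop with any stabilizing linear time-invariant controller. Take $b=1$ and $a=1/(2\lambda)$, and let $w=Fz$ for $t\le0$ and $w=0$ afterwards. For $t\le0$ the response is $x=z$, with $y=0$ and $u=0$. Direct integration gives

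$$\int_{-\infty}^0|z|^2\,dt=(1+4\lambda^2)\int_{-\infty}^0|w|^2\,dt .$$

A small-gain design therefore requires $\bar N<(1+4\lambda^2)^{-1/2}$. This bound tends to zero as $\lambda$ grows, while the true margin remains $1$.

## 5. Conclusion

For controllable, left-invertible agents with matched uncertainties and noise-free outputs, hidden zero trajectories determine the limits of output feedback. Without disturbances, their decay decides robust stabilizability and the best rate. Their duration sets the minimal time for state regulation and, under Assumptions 1–3, for exact finite-gain formation tracking. Uncertainty in the input matrix with $\bar M<1$ changes none of these thresholds.

Three boundary cases are not decided here: $\bar N=N_0$ in Theorem 1(c), $2T^*_-\le T\le2T^*$ in Theorem 1(b), and $T=\max_iT^*_i$ in Theorem 3. Agents that are not left invertible also remain open, because their uncertainty can drive the unmeasured state directly.
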